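\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Proof of the Data Contamination Bound\\ with Its Case of Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan, Gong, Chen and Zhong showed that contaminating a fraction
$\epsilon$ of the training distribution costs the Bayes classifier at
most $\epsilon/(1-\epsilon)$ in accuracy, and they stated a criterion
for equality. We obtain both the bound and its case of equality from
one pointwise comparison of class densities. No lemma is needed, and
nothing is assumed about the distributions. The original criterion is
incorrect as printed. We prove the correct one, which contains the
intended extremal distribution as a special case. The same comparison
gives the asymptotic bound for universally consistent classifiers, and
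shows that the bound holds for any number of classes and for data
dependent contamination.
\end{abstract}

\section{Introduction}
\label{section:intro}
When a remote sensing image is badly aligned with the ground, some
pixels receive the labels of their neighbors. A classifier trained on
the image then learns from the wrong distribution. Yan, Gong, Chen and
Zhong \cite{YGCZ} described such errors by Huber's model \cite{Huber},
\begin{equation}
\label{eq:model}
\tilde G=(1-\epsilon)G+\epsilon H .
\end{equation}
Here $G$ is the clean joint distribution of the features and the
label, and $H$ is arbitrary. The question is this: {\it how much worse
than optimal can a rule be on $G$, if it is optimal on $\tilde G$?}
Their main theorem \cite[Theorem 1]{YGCZ} bounds the loss by
$\epsilon/(1-\epsilon)$ and gives a criterion for the bound to be
attained.

Our contribution is a single short argument for both parts. At each
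point, the contaminated Bayes rule picks a label that is at least as
likely under $\tilde G$ as the label picked by the clean Bayes rule.
Integrating this inequality gives the bound, and asking when it is
tight gives the extremal distributions. Comparing the two rules is an
old idea in learning with malicious errors \cite{KL}, where it is done
with total errors. We compare them before integrating. The criterion
that results differs from the one in \cite{YGCZ}, and we show by
examples that the change is unavoidable.

Section~\ref{section:bound} contains the statements and proofs.
Section~\ref{section:related} compares them with earlier arguments.
The examples are in Section~\ref{section:examples}, and
Section~\ref{section:conclusion} concludes.

\section{Classification with contaminated training data}
\label{section:bound}
We first write the standard notions of classification \cite{DGL} in
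terms of class densities.

\subsection{The statistical learning framework}
Let $G$ and $H$ be distributions of $(X,Y)$ on
$\mathcal X\times\{0,1\}$, where $\mathcal X$ is a measurable space.
We take $0<\epsilon<1$, the case $\epsilon=0$ being trivial. Fix a
$\sigma$-finite measure $\mu$ that dominates both marginals of $X$.
Their sum will always do, and so will Lebesgue measure if they have
Lebesgue densities. Integrals and ``a.e.'' refer to $\mu$. All sets
and functions are measurable.

Let $g_y\ge0$ and $h_y\ge0$ be finite densities of
$G(\,\cdot\times\{y\})$ and $H(\,\cdot\times\{y\})$. The densities of
$X$ are then $g=g_0+g_1$ and $h=h_0+h_1$, and \eqref{eq:model} reads
\[
\tilde g_y=(1-\epsilon)g_y+\epsilon h_y .
\]

\textbf{Definition.} A classifier is a map $f:\mathcal X\to\{0,1\}$.
Write $g_f$ for the function $x\mapsto g_{f(x)}(x)$, and likewise
$h_f$ and $\tilde g_f$. The risk of $f$ is
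\[
R(f)=G(Y\ne f(X))=1-\int g_f .
\]

\textbf{Definition.} The Bayes decision function is
$\eta(x)=G(Y=1\mid X=x)-0.5$. Thus $2\eta g=g_1-g_0$, and we set
$\eta=0$ where $g=0$. The Bayes rule $\beta=I_{\{\eta>0\}}$ picks a
label with the largest $g_y$ at each point, so it has the least risk,
$R^*=R(\beta)$.

\textbf{Notation.} The objects $\tilde R$, $\tilde R^*$ and
$\tilde\eta$ are defined in the same way from $\tilde G$. Ties matter
in the case of equality, so we fix a classifier $\tau$ to break them.
The contaminated Bayes rule $\tilde\beta$ picks the label with the
larger $\tilde g_y$, and equals $\tau$ where $\tilde g_0=\tilde g_1$.
The convention of \cite{YGCZ} is $\tau\equiv0$, for which
$R(\tilde\beta)$ is the quantity called $R(\tilde\eta)$ there.

\textbf{Definition.} An algorithm is universally consistent if, on an
i.i.d.\ sample from any distribution, the risk of its output under
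that distribution tends almost surely to the Bayes risk. We write
$\tilde f_n$ for its output on $n$ observations from $\tilde G$.

\subsection{The bound and its case of equality}

\begin{theorem}
\label{theorem:main}
For all $G$, $H$ and $\tau$,
\[
R(\tilde\beta)-R^*\le\frac{\epsilon}{1-\epsilon}.
\]
Equality holds if and only if
\begin{itemize}
\item[a)] $\epsilon h=2(1-\epsilon)|\eta|\,g\,I_A$ a.e.\ for some set
$A\subseteq\{\tau\ne\beta\}$, and
\item[b)] $H(Y=\beta(X))=0$, that is, $h_\beta=0$ a.e.
\end{itemize}
\end{theorem}

\textbf{Remark.}
\begin{enumerate}
\item The conditions say that $H$ spends all its mass on labels
opposite to $\beta$, and spends exactly enough to produce a tie on
$A$. For $\tau\equiv0$ the set $A$ must lie in $\{\eta>0\}$. For the
least favorable choice $\tau=1-\beta$ it is unrestricted.
\item We have $\int2|\eta|g=\int(g_\beta-g_{1-\beta})=1-2R^*$. So for
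$A=\mathcal X$ the equation in a) is equivalent to
\begin{equation}
\label{eq:special}
\epsilon=\frac{0.5-R^*}{1-R^*},\qquad h=\frac{2|\eta|g}{1-2R^*}.
\end{equation}
The criterion printed in \cite{YGCZ} consists of b) and
\eqref{eq:special}, without the factor $2$ in the numerator of $h$.
That factor is needed for $\int h=1$. Even with it, the criterion is
not necessary, and for $\tau\equiv0$ it is not sufficient; see
Section~\ref{section:examples}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
By definition, $\tilde g_\beta\le\tilde g_{\tilde\beta}$. Written out,
this is the first inequality in
\begin{equation}
\label{eq:key}
(1-\epsilon)\,(g_\beta-g_{\tilde\beta})
\;\le\;\epsilon\,(h_{\tilde\beta}-h_\beta)
\;\le\;\epsilon h .
\end{equation}
Integrating gives $(1-\epsilon)(R(\tilde\beta)-R^*)\le\epsilon$, with
equality if and only if the three members of \eqref{eq:key} agree a.e.

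The left member is $2(1-\epsilon)|\eta|gI_D$, where
$D=\{\tilde\beta\ne\beta\}$. Suppose the three members agree a.e. The
first two show that almost every point of $D$ is a tie, where
$\tau=\tilde\beta\ne\beta$. The outer two then give a) with
$A=D\cap\{\tau\ne\beta\}$, and the last two give b). Conversely, a)
and b) give
$\tilde g_\beta-\tilde g_{1-\beta}=2(1-\epsilon)|\eta|g-\epsilon h=0$
a.e.\ on $A$. Hence $\tilde\beta=\tau\ne\beta$ a.e.\ on $A$, and by a)
the left member is at least $\epsilon h$ a.e.
\end{proof}

This completes the proof of the main theorem. We record three
by-products.

\textbf{Remark.}
\begin{enumerate}
\item Inequality \eqref{eq:key} holds for any finite set of labels,
with $h=\sum_yh_y$. So the bound $\epsilon/(1-\epsilon)$ holds for any
number of classes, and the extra factor used in
\cite[Section 4.1]{YGCZ} can be dropped.
\item Suppose the amount of contamination is a function
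$0\le\epsilon(x)<1$, as in model (6) of \cite{YGCZ}. Then
\eqref{eq:key} holds with $\epsilon(x)$ in place of $\epsilon$.
Dividing by $1-\epsilon(x)$ and integrating gives
\[
R(\tilde\beta)-R^*\le\mathbb E_H\frac{\epsilon(X)}{1-\epsilon(X)}.
\]
\item Suppose $X$ has a Lebesgue density on $\mathbb R^p$ under $G$.
Then some $H$ attains the bound if and only if
$\epsilon/(1-\epsilon)\le\int_{\{\tau\ne\beta\}}2|\eta|g$. For
necessity, integrate a). For sufficiency, take
$A=\{\tau\ne\beta\}\cap\{x_1\le t\}$, choose $t\le\infty$ by
continuity so that $\int_A2|\eta|g=\epsilon/(1-\epsilon)$, and define
$H$ by a) and b). Thus, for $\tau=1-\beta$, the $\epsilon$ in
\eqref{eq:special} is the largest one at which the bound is attained.
\end{enumerate}

The asymptotic bound of \cite{YGCZ} comes from the same comparison.

\begin{theorem}
\label{theorem:learned}
Every classifier $f$ satisfies
\[
R(f)-R^*\le\frac{\epsilon}{1-\epsilon}
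+\frac{\tilde R(f)-\tilde R^*}{1-\epsilon}.
\]
In particular, for a universally consistent algorithm,
$\limsup_nR(\tilde f_n)-R^*\le\epsilon/(1-\epsilon)$ almost surely.
\end{theorem}

\begin{proof}
Integrate
\[
(1-\epsilon)(g_\beta-g_f)
=\epsilon(h_f-h_\beta)+(\tilde g_\beta-\tilde g_f)
\le\epsilon h+(\tilde g_{\tilde\beta}-\tilde g_f).
\]
For the second claim, use $\tilde R(\tilde f_n)\to\tilde R^*$.
\end{proof}

In \cite{YGCZ} the asymptotic bound is reached through the convergence
$R(\tilde f_n)\to R(\tilde\beta)$, which is Theorem 2 there. We have
not used this convergence, and it can fail when there are ties
(Section~\ref{section:examples}). For completeness we prove it under a
hypothesis weaker than the absence of ties, which the proof in
\cite{YGCZ} assumes through its Lemma 2. The truncation below is taken
from Cannings, Fan and Samworth \cite[Proposition 1 and Corollary
2]{CFS}.

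\begin{theorem}
\label{theorem:limit}
Suppose $G(\tilde\eta(X)=0,\ \eta(X)\ne0)=0$. Then, for a universally
consistent algorithm, $R(\tilde f_n)\to R(\tilde\beta)$ almost surely.
\end{theorem}

\begin{proof}
Put $d=|g_1-g_0|$, $\tilde d=|\tilde g_1-\tilde g_0|$ and
$B_n=\{\tilde f_n\ne\tilde\beta\}$. For every $K>0$,
\[
|R(\tilde f_n)-R(\tilde\beta)|\le\int_{B_n}d
\le K\int_{B_n}\tilde d+\int_{\{d>K\tilde d\}}d .
\]
Here $\int_{B_n}\tilde d=\tilde R(\tilde f_n)-\tilde R^*\to0$ almost
surely. Now let $K\to\infty$. By dominated convergence the last term
tends to $\int_{\{\tilde d=0\}}d$, which is $0$ by hypothesis.
\end{proof}

\section{Related work}
\label{section:related}
Model \eqref{eq:model} comes from robust statistics \cite{Huber}. In
machine learning, the constant $\epsilon/(1-\epsilon)$ goes back to
Kearns and Li \cite{KL}, who studied malicious errors when the clean
labels are a function of the features. In that setting it is the
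optimal error for deterministic hypotheses. Blanc \cite{Blanc} reviews
this line of work and shows that randomized hypotheses attain half of
it with a sample size linear in the VC dimension. For noise in the
labels alone, Cannings, Fan and Samworth \cite{CFS} bound the clean
excess risk in terms of the noisy one, and they identify the role of
ties in consistency.

The only earlier treatment we know of the bound together with its case
of equality is \cite{YGCZ}. Our proof compares with it, and with the
folklore, as follows.

\begin{itemize}
\item[(1)] The proof in \cite{YGCZ} first establishes a formula for
the risk in terms of signs. It then writes $\tilde\eta$ as a mixture
with a weight depending on $x$, factors $\eta\tilde\eta$, and bounds
$|\eta|$ by a multiple of $h/g$ where the signs differ. Inequality
\eqref{eq:key} replaces these four steps. It does not divide by a
density, and it remains valid at ties, which are present in every case
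of equality.

\item[(2)] For learned classifiers, \cite{YGCZ} also uses a
decomposition of the risk, a lemma on the convergence of decisions,
and a change of measure. Theorem~\ref{theorem:learned} needs none of
these.

\item[(3)] The inequality alone also follows from the usual analysis
of minimum disagreement under malicious errors, which we regard as
folklore:
\[
(1-\epsilon)R(\tilde\beta)\le\tilde R(\tilde\beta)\le\tilde R(\beta)
\le(1-\epsilon)R^*+\epsilon .
\]
The same reasoning gives Theorem~\ref{theorem:learned}. It is as short
as \eqref{eq:key}, and we claim no gain over it for the bare
inequality. The gain is for the whole of Theorem~\ref{theorem:main}.
Equality in this chain is a condition on the total risks of $\beta$
and $\tilde\beta$, and a second, pointwise argument is needed to
recover $h$ from it. Inequality \eqref{eq:key} does both jobs, since
equating its two ends is already the formula for $h$.
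\end{itemize}

\section{Examples}
\label{section:examples}
In all the examples $\tau\equiv0$, as in \cite{YGCZ}. Under $G$, the
feature $X$ is uniform on $[0,1]$ and determines $Y$. So $R^*=0$, and
\eqref{eq:special} reads $\epsilon=1/2$, $h=g$.

\subsection{The original criterion is not necessary}
\label{section:necessary}
Let $\epsilon<1/2$ and $a=\epsilon/(1-\epsilon)$. Under $G$ let $Y=1$.
Under $H$ let $X$ be uniform on $[0,a]$ and $Y=0$. This is the
cancellation behind the lower bound of \cite{KL}. On $[0,a]$ we have
$\tilde g_0=\epsilon/a=1-\epsilon=\tilde g_1$, so $\tilde\beta=0$
there, while $\tilde\beta=1$ on $(a,1]$. Hence $R(\tilde\beta)=a$, and
the bound is attained although $\epsilon\ne1/2$.

\subsection{The original criterion is not sufficient}
Let $\epsilon=1/2$. Under $G$ let $Y=I_{\{X>1/2\}}$, and let $H$ be
$G$ with its labels exchanged. Then b) and \eqref{eq:special} hold.
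Every point is a tie, so $\tilde\beta\equiv0$ and
$R(\tilde\beta)=1/2$, whereas the bound is $1$.

\subsection{Learned classifiers}
Take any universally consistent algorithm, such as a suitable
histogram rule \cite[Chapter 9]{DGL}. Its mirror image, which
exchanges the two labels in both input and output, is also universally
consistent. Run the algorithm on the example of
Section~\ref{section:necessary}, and run its mirror image on the same
example and sample with the labels exchanged. The two sequences of
clean risks are identical. But $R(\tilde\beta)$ is $a$ in the first
problem and $0$ in the second, where ties go to the correct label. So
$R(\tilde f_n)\to R(\tilde\beta)$ fails in at least one of them, and
the hypothesis of Theorem~\ref{theorem:limit} cannot be omitted.

The sharpness of the constant does not depend on ties. In
Section~\ref{section:necessary}, let $X$ be uniform on $[0,b]$ under
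$H$, with $0<b<a$. Then $\tilde g_0>\tilde g_1$ on $[0,b]$ and
$\tilde g_0<\tilde g_1$ on $(b,1]$. By Theorem~\ref{theorem:limit},
every universally consistent algorithm has limiting excess risk $b$,
which can be arbitrarily close to $\epsilon/(1-\epsilon)$.

\section{Conclusion and discussion}
\label{section:conclusion}
To change the Bayes decision at a point, the contamination must supply
at least the gap between the two clean class densities there, weighted
by $1-\epsilon$. That gap is also the accuracy lost at the point. The
total supply is $\epsilon$, which gives the bound, and equality means
that none of it is wasted. Like the result of \cite{YGCZ}, the
asymptotic statements concern i.i.d.\ samples. For dependent data,
such as neighboring pixels, the first inequality of
Theorem~\ref{theorem:learned} still applies, but the convergence
$\tilde R(\tilde f_n)\to\tilde R^*$ must be established separately.

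\end{document}
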